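\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{deff}{Definition}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Reversals of stochastic rankings in tree-structured\\
Markov random fields with Poisson marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the tree-structured Poisson Markov random fields of Côté, Cossette and Marceau, trees may be ranked by the convex order of the total count, and vertices by the supermodular order of their dependence with that total. With one dependence parameter $\alpha$ on all edges, we show that these rankings can be prescribed as $\alpha$ varies. Given finitely many disjoint compact intervals of $(0,1)$ and a ranking of $n$ objects on each, we construct $n$ trees, and $n$ vertices of one tree, that follow these rankings strictly for every Poisson mean. The trees differ by the position of one leaf, and at most one of their vertices has degree above three. On a fixed compact interval of $(0,1)$ of positive length, the largest number of reversals of the convex order between two trees with at most $d$ vertices is $\Theta(\log d)$. Trees of maximum degree three attain this rate. An explicit reversal is given on 41 vertices.
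\end{abstract}

\textbf{Keywords}: multivariate Poisson distributions, dependence trees, convex order, supermodular order, percolation, Pólya's theorem.

\section{Introduction}

A graphical model with fixed marginals lets one ask what the graph alone does to the risk. Côté, Cossette and Marceau \cite{ccm1} obtain such a model by running binomial thinning along the edges of a tree. The result is a Markov random field (MRF) whose components are all Poisson with mean $\lambda$. On a given tree, they prove that raising the dependence parameters raises the sum of the components in the convex order. They close with two questions: which of two trees gives the riskier sum, and which of two vertices weighs more on it?

Their companion paper \cite{ccm2} is the closest work to ours. It answers both questions through a sufficient condition, the stochastic comparison of the numbers of vertices reached by an event started at either of two vertices. From this it builds a partial order on tree shapes, charted for trees with up to nine vertices. To isolate the effect of shape, all edges carry the same parameter $\alpha$. One may then hope that a ranking, where it exists, belongs to the shapes: a tree that is riskier for every convex loss at one value of $\alpha$ should not be safer for every convex loss at another.

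We show that this hope fails, and we measure by how much. On any finite collection of disjoint compact intervals of $(0,1)$, every sequence of strict rankings of $n$ trees, or of $n$ vertices, occurs (Theorem~\ref{th:main} and Corollary~\ref{cor:rank}). The trees share their degree sequence, differ by one leaf, and have maximum degree $\max(3,n)$. On a fixed compact interval of $(0,1)$ of positive length, the construction yields a number of reversals of order $\log d$ with at most $d$ vertices, and no pair of trees does better than this order (Theorem~\ref{th:rev}).

Crossings of a \emph{single} index as a parameter varies are well known. Kelmans \cite{kel} constructs graphs whose reliability polynomials cross arbitrarily often. The covariance between a component of the MRF and the sum is, up to normalization, the decay centrality, whose ranking of vertices depends on the parameter \cite{cgm}; it is also the expected rank polynomial studied in \cite{egr}. A reversal of a stochastic order demands more, since all tail probabilities, or all stop-loss premiums, must change sides together. We know of no earlier example for this family, even with one reversal.

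The proof makes trees compute. Small modifications of a tree can be added and multiplied, and this allows their effect on a generating function to follow a given polynomial in $\alpha$, uniformly in the argument of that function. Computing with graph gadgets is a familiar idea from series--parallel constructions, as in \cite{sok}. To pass from generating functions to tail probabilities, we add an independent binomial variable. This is Pólya's multiplier theorem \cite{pol}, and an instance of the catalysis of stochastic order studied by Aubrun and Nechita \cite{an}. We prove the quantitative form that we need.

Section~\ref{s:family} recalls the model and the orderings. Section~\ref{s:switch} develops the arithmetic of small modifications, and Section~\ref{s:main} uses it to prescribe rankings. Section~\ref{s:rev} treats the number and the location of reversals, and Section~\ref{s:ex} works out an example. The multiplier theorem is in the appendix.

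\section{The family of MRFs and its orderings}
\label{s:family}

\subsection{Notations and definitions}

Let $\T=(\mathcal V,\mathcal E)$ be a finite tree rooted at $o$, and let $\lambda>0$ and $\alpha\in(0,1)$. The MRF $\boldsymbol N=(N_v,\,v\in\mathcal V)$ of \cite{ccm1}, with parameter $\alpha$ on every edge, is defined by
\[
N_o\sim\text{Poisson}(\lambda),\qquad N_v=\alpha\circ N_{\mathrm{pa}(v)}+L_v,\quad v\ne o .
\]
Here $\mathrm{pa}(v)$ is the parent of $v$, $\circ$ is binomial thinning, $L_v\sim\text{Poisson}(\lambda(1-\alpha))$, and $N_o$, the thinnings and the $L_v$ are independent. By Theorems 2, 4 and 5 of \cite{ccm1}, the law of $\boldsymbol N$ does not depend on the root, $\mathrm{Cov}(N_v,N_w)=\lambda\alpha^{\mathrm{dist}(v,w)}$, and
\begin{equation}
\log \E\Big[\prod_v t_v^{N_v}\Big]=\lambda(\xi_o-1)+\lambda(1-\alpha)\sum_{v\neq o}(\xi_v-1),
\qquad \xi_v=t_v\prod_{j:\,\mathrm{pa}(j)=v}(1-\alpha+\alpha\xi_j).
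\label{eq:pgf}
\end{equation}

We write $M_\T=\sum_vN_v$, and $\T[v]$ for the tree $\T$ with a new leaf attached to $v$. Keep each edge of $\T$ independently with probability $\alpha$, and let $H_v$ be the size of the component of $v$. Its probability generating function (pgf), denoted by $\eta_v(t)$, is $\xi_v(t,\dots,t)$ computed with $v$ as the root.

\begin{deff}[Stochastic orders]
We write $X\preceq_{st}X'$, $X\preceq_{cx}X'$ or $X\preceq_{sm}X'$ when $\E[\varphi(X)]\le\E[\varphi(X')]$ for all increasing, all convex, or all supermodular functions $\varphi$ respectively, provided the expectations exist. The symbol $\prec$ adds that the two laws differ.
\end{deff}

The coefficient of $t^j$ in $(\eta_w-\eta_v)/(t-1)$ is $\Pr(H_w>j)-\Pr(H_v>j)$. Hence $H_v\prec_{st}H_w$ exactly when this polynomial is nonzero and has nonnegative coefficients.

\subsection{From vertices to sums}

The next lemma is the part of Theorems 2 and 3 of \cite{ccm2} that we use. A short proof is included, which also gives strictness.

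\begin{lem}[Transfer of orderings]
\label{lem:transfer}
If $H_v\prec_{st}H_w$ in $\T$ at a given $\alpha$, then for every $\lambda>0$,
\[
(N_v,M_\T)\prec_{sm}(N_w,M_\T)\qquad\text{and}\qquad M_{\T[v]}\prec_{cx}M_{\T[w]} .
\]
\end{lem}

\begin{proof}
Rooting at $v$ in \eqref{eq:pgf} gives
\begin{equation}
\E[z^{N_v}t^{M_\T}]=\E[t^{M_\T}]\,\e^{\lambda(z-1)\eta_v(t)},\qquad
\E[t^{M_{\T[v]}}]=\E[t^{M_\T}]\,\e^{\lambda(t-1)(1-\alpha+\alpha\eta_v(t))}.
\label{eq:two}
\end{equation}
Each of these pgfs has the form $\e^{G_v}$, where the nonconstant coefficients of the polynomial $G_v$ are nonnegative. In
\[
\e^{G_w}-\e^{G_v}=(G_w-G_v)\int_0^1\e^{(1-x)G_v+xG_w}\,\mathrm dx,
\]
the integral is therefore a nonzero power series with nonnegative coefficients. Put $R=(\eta_w-\eta_v)/(t-1)$.

In the first case, $G_w-G_v=\lambda(1-z)(1-t)R$. Dividing by $(1-z)(1-t)$ shows that the joint distribution functions are ordered and distinct. For pairs with equal marginals, this is the supermodular order \cite[Section 3.8]{ms}.

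In the second case, $G_w-G_v=\lambda\alpha(1-t)^2R$. Since $\E[t^M]/(1-t)^2=\sum_{j\ge0}\E[(j+1-M)_+]t^j$ and the means agree, dividing by $(1-t)^2$ gives the strict convex order.
\end{proof}

The same computation gives $\mathrm{Var}(M_{\T[w]})-\mathrm{Var}(M_{\T[v]})=2\lambda\alpha R(1)$.

\section{Branches and switches}
\label{s:switch}

Fix an interval $I=[\alpha_0,\alpha_1]\subset(0,1)$ and set
\[
y=1-\alpha,\qquad u=\alpha t,\qquad s=y+u,\qquad y_0=1-\alpha_1 .
\]
Note that $s-1=\alpha(t-1)$. Unless a range is specified, inequalities hold for all $t>0$ and $\alpha\in I$. Implied constants depend only on $I$ and, later, on the number $n$ of objects to be ranked.

\subsection{Branch polynomials}

A \emph{branch} is a rooted tree, possibly empty, and $|A|$ is the number of vertices of the branch $A$. It is \emph{binary} if no vertex has more than two children. We write $\br{A_1,\dots,A_j}$ for a new root carrying the branches $A_1,\dots,A_j$. The same symbol denotes a branch and its polynomial, defined by
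\[
\emptyset=1,\qquad \br{A_1,\dots,A_j}=y+uA_1\cdots A_j .
\]
Thus the one-vertex branch $\bullet$ has polynomial $s$, and $\T$ rooted at $v$ has polynomial $y+\alpha\eta_v$.

Expanding the recursion writes a nonempty branch $A$ as $y+\sum_Wu^{|W|}y^{\partial W}$. The sum runs over the subtrees $W$ containing the root, and $\partial W$ counts the edges leaving $W$. So $A$ is a polynomial in $(u,y)$ of total degree $|A|$, with nonnegative integer coefficients of sum at most $2^{|A|}$. Moreover $A\ge y$, and $A=1$ at $t=1$.

Suppose that, inside a larger branch, a sub-branch $A$ lying below $j$ vertices is replaced by $A'$. The polynomial of the larger branch is at least $Au^j\Pi$ before the replacement, and it changes by
\begin{equation}
(A'-A)\,u^j\,\Pi,
\label{eq:sub}
\end{equation}
where $\Pi$ is the product of the other branches hanging from those $j$ vertices.

Two positive functions are \emph{$\varepsilon$-close} if their logarithms differ by at most $\varepsilon$ everywhere. If $A,A'$ are $\varepsilon$-close and $B,B'$ are $\varepsilon'$-close, then $\br{A,B}$ and $\br{A',B'}$ are $(\varepsilon+\varepsilon')$-close.

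\begin{deff}[Switch]
A switch of order $\kappa\ge1$ and weight $D$ is a pair $(A,A')$ of binary branches of equal size such that $A'-A=(s-1)^\kappa D$, where $D$ is a nonzero polynomial in $(u,y)$ with nonnegative integer coefficients.
\end{deff}

We use two operations on branches,
\[
f(A)=\br{A}=y+uA,\qquad g(A)=\br{A,\bullet}=y+usA,
\]
and exponents on $f$ and $g$ denote iteration. Let $\rho=\min(u,1/s)$. Then $|s-1|\rho\le1$ and $\rho\le\rho_0$, where $\rho_0\in(0,1)$ solves $\rho_0(\rho_0+y_0)=1$.

\begin{lem}[Small switches]
\label{lem:small}
For every binary branch $X$ and integer $r\ge1$, there is a switch $(C,C')$ of order $1$ and weight $yu^{2r+3}$, with $|C|=2|X|+O(r)$, such that
\begin{equation}
\frac{yu^{2r+3}}{\min(C,C')}\le\frac{\rho^r}{\sqrt{y_0}\,X}.
\label{eq:small}
\end{equation}
In particular, $C$ and $C'$ are $O(\rho_0^r)$-close.
\end{lem}

\begin{proof}
Let $Z=\br{\br{X,X},g^{2r}(\emptyset)}$, so that $Z\ge u^2X^2y\max(1,us)^{2r}$. Put
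\[
C=f^{2r+2}(f(g(Z))),\qquad C'=f^{2r+2}(g(f(Z))).
\]
The identity $g(f(Z))-f(g(Z))=uy(s-1)$ gives the weight. Both $C$ and $C'$ are at least $y$, and at least $u^{2r+4}sZ\ge u^{2r+4}yZ$. The geometric mean of these two bounds is at least $y^{3/2}u^{r+3}X\max(1,us)^r$. Since $u/\max(1,us)=\rho$, this proves \eqref{eq:small}. The last assertion follows from $|s-1|\rho\le1$ and $X\ge y_0$.
\end{proof}

\subsection{Arithmetic of switches}

Define the product of two switches by
\[
(A,A')*(B,B')=\Big(\br{\br{A,B'},\br{A',B}},\ \br{\br{A,B},\br{A',B'}}\Big).
\]
Its second branch minus its first equals
\begin{equation}
u^2y\,(A'-A)(B'-B).
\label{eq:prod}
\end{equation}
So orders add, and weights multiply up to the factor $u^2y$.

The key step is to find two nearly identical switches whose weights are almost in the ratio $y$, a quantity free of $t$.

\begin{lem}[Isolating the dependence parameter]
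\label{lem:y}
There is an integer $\kappa_0\ge1$ such that, for every $r\ge1$, there are two switches $\sigma_0,\sigma_1$ of order $\kappa_0$, with weights $D_0,D_1$, satisfying:
\begin{itemize}
\item[(a)] their four branches have $O(r)$ vertices and are pairwise $O(\rho_0^r)$-close;
\item[(b)] $D_0$ and $D_1$ have total degree $O(r)$ and coefficient sums at most $\e^{O(r)}$;
\item[(c)] $D_1/D_0$ is $O(\rho_0^r)$-close to $y$.
\end{itemize}
\end{lem}

\begin{proof}
Call a sequence $\phi=(\phi_r)$ of positive functions of $(t,\alpha)$ \emph{attainable} if the statement holds with $\phi_r$ in place of $y$, for some order and implied constants independent of $r$. We check three closure properties.

If $\phi$ is attainable, so is $1/\phi$: exchange the two switches.

If $\phi$ and $\psi$ are attained by $\sigma_0,\sigma_1$ and $\tau_0,\tau_1$, then $\sigma_0*\tau_0$ and $\sigma_1*\tau_1$ attain $\phi\psi$, by \eqref{eq:prod}.

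If $\phi$ is attained by $(A,A')$ and $(B,B')$, consider the switches $(\br{A,B},\br{A',B})$ and $(\br{A,B},\br{A',B'})$. Their weights are $uBD_0$ and $u(BD_0+A'D_1)$, in the ratio $1+(A'/B)(D_1/D_0)$. As $A'$ is close to $B$, they attain $1+\phi$.

Each of these constructions preserves (a) and (b), with larger constants.

Now take $(C,C')$ from Lemma~\ref{lem:small} with $X=\emptyset$. For $U\in\{\emptyset,\bullet,C\}$,
\begin{align*}
\br{C',\br{C,U}}-\br{C,\br{C',U}}&=uy\,(C'-C),\\
\br{C,\br{C',U}}-\br{C,\br{C,U}}&=u^2CU\,(C'-C).
\end{align*}
The branches on the left are pairwise $O(\rho_0^r)$-close, so $x_U=uCU/y$ is attainable. By the closure properties, so are
\[
s=\frac{x_\bullet}{x_\emptyset},\qquad \frac uy=\frac{x_\emptyset^2}{x_C},\qquad y=\frac{s}{1+u/y}.\qedhere
\]
\end{proof}

\subsection{Extreme coefficients}

One more quantity will control the size of the trees. Let $P=\sum_{j=i}^{i'}c_jt^j$ have nonnegative coefficients, with $c_i,c_{i'}>0$. We call $i$ and $i'$ its \emph{extreme degrees}. Let $\Lambda(P)$ be the least $\Lambda\ge0$ such that $c_{i+j}\le\Lambda^jc_i$ and $c_{i'-j}\le\Lambda^jc_{i'}$ for all $j\ge1$. Then
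\begin{equation}
\Lambda(PP')\le\Lambda(P)+\Lambda(P'),\qquad
\Lambda(P+P')\le\max(\Lambda(P),\Lambda(P')),\qquad
\Lambda(A)\le\frac{|A|}{\alpha_0y_0}.
\label{eq:Lambda}
\end{equation}
The first bound follows by expanding the product. The second holds when $P$ and $P'$ have the same extreme degrees. The third holds for a branch $A$ at any $\alpha\in I$: its extreme terms are $y$ and $u^{|A|}$, and it has at most $|A|^j$ subtrees of size $j$, and at most as many of size $|A|-j$.

\section{Prescribed rankings}
\label{s:main}

The following theorem says that stochastic rankings can copy the ranking of any integer polynomials, wherever these are separated.

\begin{theorem}[Polynomial rankings]
\label{th:main}
Let $I\subset(0,1)$ be a compact interval and $n\ge2$. There is a constant $c=c(I,n)$ with the following property. Let $k\ge1$, and let $p_1,\dots,p_n\in\mathbb Z[x]$ have degree at most $k$ and coefficients at most $2^k$ in absolute value. Then there is a tree $\T$ with at most $\e^{ck}$ vertices such that:
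\begin{itemize}
\item[(i)] one vertex has degree $n$, its neighbours $v_1,\dots,v_n$ have degree $2$, and all other vertices have degree at most $3$;
\item[(ii)] whenever $\alpha\in I$ and $p_b(\alpha)-p_a(\alpha)\ge1$, we have, for every $\lambda>0$,
\begin{equation}
H_{v_a}\prec_{st}H_{v_b},\qquad (N_{v_a},M_\T)\prec_{sm}(N_{v_b},M_\T),\qquad M_{\T[v_a]}\prec_{cx}M_{\T[v_b]}.
\label{eq:orders}
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
We first build branches whose polynomials are correctly ranked at every $t\ne1$. Their derivatives at $t=1$ coincide, which rules out a strict stochastic order, so we add a much smaller part that ranks the derivatives. A multiplier then turns the pointwise ranking into a ranking of tail probabilities.

We may assume that $k$ is even. By adding a common polynomial to the $p_a(1-y)$, we obtain polynomials $q_a(y)$ of degree $k$ with positive integer coefficients at most $\e^{O(k)}$. We obtain $\tilde q_a(\alpha)$ from the $p_a(\alpha)$ in the same way. Choose $J=2^h$, with $h=O(k)$, at least the sum of all coefficients of these $2n$ polynomials, and let $\gamma=1/(2J)$. Call $(\alpha,a,b)$ \emph{separated} if $\alpha\in I$ and $p_b(\alpha)-p_a(\alpha)\ge1$. For a separated triple,
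\begin{equation}
q_a(y)\le(1-2\gamma)\,q_b(y),\qquad \tilde q_a(\alpha)\le(1-2\gamma)\,\tilde q_b(\alpha).
\label{eq:gap}
\end{equation}
We shall use $(1-2\gamma)\e^\gamma\le1-\gamma$.

The \emph{frame} is the complete binary tree with $h$ levels, in which each bottom vertex has two slots for attaching branches. It has $J$ slots, each lying below $h$ vertices.

\medskip
\emph{Step 1: ranking away from $t=1$.}
Let $r=c_1k$, for a large integer $c_1$. Take $\sigma_0,\sigma_1$ from Lemma~\ref{lem:y}, and the switch $\sigma$ of Lemma~\ref{lem:small} with $X=\emptyset$. For $0\le i\le k$, let $(A_i,A_i')$ be obtained from $\sigma$ by multiplying on the right $i$ times by $\sigma_1$ and then $k-i$ times by $\sigma_0$. This switch has order $2\ell+1$, where $2\ell=k\kappa_0$, and weight
\[
W_i=(u^2y)^k\,yu^{2r+3}\,D_1^iD_0^{k-i}.
\]
Each multiplication doubles the size and adds $O(r)$ to it. It also at most doubles the closeness parameter of the whole collection and adds $O(\rho_0^r)$ to it. Hence the branches $A_i,A'_i$, $0\le i\le k$, have size $O(2^kr)$ and are pairwise $O(2^k\rho_0^r)$-close. Also, $W_i/W_0$ is $O(k\rho_0^r)$-close to $y^i$.

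Assign to each pair $(a,i)$ as many slots of the frame as the coefficient of $y^i$ in $q_a$, using distinct slots for distinct pairs. Fill them with $A_i$, and fill any remaining slot with $A_0$. Call the resulting branch $X_0$. Let $X_a$ be obtained by changing $A_i$ to $A_i'$ in the slots assigned to $(a,i)$, for all $i$. Applying \eqref{eq:sub} to one slot at a time gives
\[
X_a-X_0=(s-1)^{2\ell+1}P_a,\qquad P_a=\sum_{i=0}^k\ \sum_{\text{slots of }(a,i)}u^hW_i\,\Pi .
\]
Every $\Pi$ here is a product of $h$ filled frames, with $0,1,\dots,h-1$ levels. Any two of these products, for any slots and any values of $a$, are therefore $O(J2^k\rho_0^r)$-close. It follows that $P_a/P_b$ is $O(J2^k\rho_0^r)$-close to $q_a(y)/q_b(y)$.

Fix $c_1$ so large that this last closeness is at most $\gamma$ and that $X_a\le2X_0$ for all $a$. By \eqref{eq:gap},
\begin{equation}
P_a\le(1-\gamma)P_b\quad\text{for all $t>0$, if $(\alpha,a,b)$ is separated.}
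\label{eq:P1}
\end{equation}
The $W_i$ have total degree $O(k^2)$ and nonnegative integer coefficients of sum at most $\e^{O(k^2)}$, and $\Pi\ge y^h$. So, for some $L=O(k^2)$,
\begin{equation}
P_b\ge\big(y_0\min(u,1)\big)^L,\qquad P_b\big|_{t=1}\le\e^{O(k^2)}.
\label{eq:P2}
\end{equation}
Finally, fix $\alpha$. The ratio of any two summands of $P_1,\dots,P_n$ is bounded on $t>0$, so all these summands have the same extreme degrees. By Lemma~\ref{lem:y}(b), the nonzero coefficients in $t$ of $D_0$ and $D_1$ lie between $\e^{-O(k)}$ and $\e^{O(k)}$. Then \eqref{eq:Lambda} gives
\begin{equation}
P_1,\dots,P_n\text{ have the same extreme degrees, and }\Lambda(P_a)\le\e^{O(k)}.
\label{eq:P3}
\end{equation}

\medskip
\emph{Step 2: ranking near $t=1$.}
Let $r'=c_2k^2$, for a large integer $c_2$. Until $c_2$ is fixed, implied constants do not depend on it. Take $(C,C')$ from Lemma~\ref{lem:small}, with the branch $X_0$ and the integer $r'$.

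In a second frame, assign to $(a,i)$ as many slots as the coefficient of $\alpha^i$ in $\tilde q_a$, and fill them with $f^i(C)$. Fill any remaining slot with $C$. Call this branch $Y_0$, and let $Y_a$ be obtained by changing $C$ to $C'$ in the slots assigned to $(a,i)$, for all $i$. By \eqref{eq:sub},
\begin{equation}
Y_a-Y_0=(s-1)Q_a,\qquad Q_a\big|_{t=1}=y\,\alpha^{2r'+3+h}\,\tilde q_a(\alpha),
\label{eq:Q1}
\end{equation}
where $Q_a$ is a sum of at most $J$ terms $yu^{2r'+3}u^{h+i}\Pi$.

Each term is at most $yu^{2r'+3}/C$ times the polynomial of the whole branch just before the corresponding change. That polynomial is $O(J\rho_0^{r'})$-close to every $Y_b$, hence at most $2Y_b$ when $c_2$ is large. By \eqref{eq:small}, for all $a$ and $b$,
\begin{equation}
Q_a\le\frac{2J\rho^{r'}}{\sqrt{y_0}}\,\frac{Y_b}{X_0}.
\label{eq:Q2}
\end{equation}

\medskip
\emph{Step 3: combining the two parts.}
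Let $Z_a=\br{X_a,Y_a}$. These branches have a common size $S$, with $2\ell\le S\le\e^{O(k)}r'$. Fix a separated triple. Then $Z_b-Z_a=u(s-1)F$, where
\begin{gather*}
F=(t-1)^{2\ell}(P^+-P^-)+Q^+-Q^-,\\
P^+=\alpha^{2\ell}P_bY_b,\qquad P^-=\alpha^{2\ell}P_aY_b,\qquad Q^+=X_aQ_b,\qquad Q^-=X_aQ_a .
\end{gather*}
The last four polynomials in $t$ are nonzero, with nonnegative coefficients and degree at most $S$. We verify the hypotheses of Theorem~\ref{th:polya} in the appendix, with $\delta=\gamma/(8S)$.

Take $r'\ge L$. From \eqref{eq:P2}, \eqref{eq:Q2}, $X_a\le2X_0$ and $\rho^{r'}\le\min(u,1)^L\rho_0^{r'-L}$, we get
\[
\frac{Q^++Q^-}{P^+}\le\e^{O(k^2)}\rho_0^{r'},
\qquad\text{whereas}\qquad
\frac{\gamma\delta^{2\ell}}4\ge\e^{-O(k^2+k\log r')}.
\]
Since $r'=c_2k^2$ and $k\log r'\le k^2(2+\log c_2)$, hypothesis (b) holds once $c_2$ is large enough in terms of $I$ and $n$. Fix such a $c_2$. Now $S\le\e^{O(k)}$, and hypothesis (a) holds with $\Lambda=\e^{O(k)}$, by \eqref{eq:P1}, \eqref{eq:P3} and \eqref{eq:Lambda}.

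On $[1-\delta,1+\delta]$ we have $S|\log t|\le\gamma/4$, so each of $P^\pm,Q^\pm$ is $(\gamma/4)$-close there to its value at $1$. By \eqref{eq:gap} and \eqref{eq:Q1}, $Q^-\le(1-\gamma)Q^+$ on this interval. By \eqref{eq:P2} and \eqref{eq:Q1}, also $Q^+\ge\e^{-O(k^2)}P^+$ there. As $2\ell\ge k$, hypothesis (c) holds with some $\delta_1\le\delta$ of the form $\e^{-O(k)}$.

None of $S,\Lambda,\gamma,\delta_1$ depends on the triple. Theorem~\ref{th:polya} thus supplies a single integer $m\le\e^{O(k)}$ such that, for every separated triple, $s^mF$ is nonzero and has nonnegative coefficients.

\medskip
\emph{Step 4: the tree.}
Let $B_a=f(g^m(Z_a))$ and $\T=\br{B_1,\dots,B_n}$, and let $v_a$ be the root of $B_a$. Then (i) holds, and $\T$ has $1+n(S+2m+1)\le\e^{O(k)}$ vertices. Rooting at $v_a$ gives $\alpha\eta_{v_a}=(B_a-y)(y+u\prod_{j\ne a}B_j)$. Therefore
\[
\alpha(\eta_{v_b}-\eta_{v_a})=y\,(B_b-B_a)\Big(1+u\prod_{j\ne a,b}B_j\Big),
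\qquad B_b-B_a=u^{m+2}(s-1)\,s^mF .
\]
For a separated triple, $(\eta_{v_b}-\eta_{v_a})/(t-1)$ is thus nonzero with nonnegative coefficients. So $H_{v_a}\prec_{st}H_{v_b}$, and Lemma~\ref{lem:transfer} gives the rest of \eqref{eq:orders}.
\end{proof}

\begin{cor}[Every sequence of rankings]
\label{cor:rank}
Let $n\ge2$, and let $K_1,\dots,K_\nu$ be pairwise disjoint compact intervals of $(0,1)$. For each $j$, let $\pi_j$ be a permutation of $\{1,\dots,n\}$. There is a tree $\T$ satisfying Theorem~\ref{th:main}(i) such that \eqref{eq:orders} holds for all $\lambda>0$ whenever $\alpha\in K_j$ and $\pi_j(a)<\pi_j(b)$.
\end{cor}

\begin{proof}
Let $I\subset(0,1)$ be a compact interval containing all the $K_j$. By the Weierstrass theorem, for each $a$ there is a polynomial with rational coefficients that is within $1/4$ of $\pi_j(a)$ on $K_j$, for every $j$. Multiply these $n$ polynomials by an even common denominator, and apply Theorem~\ref{th:main} with $k$ large enough.
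\end{proof}

The trees $\T[v_1],\dots,\T[v_n]$ have the same degree sequence and differ only by the position of one leaf. For $n\le3$ their maximum degree is $3$. This cannot be lowered, since there is only one tree of each size with maximum degree $2$. On each $K_j$, all stop-loss premiums and the Tail-Value-at-Risk at every level follow the prescribed ranking of the trees, with ties allowed. By Proposition 1 of \cite{ccm2}, the same holds for the Euler contributions of the vertices $v_a$ to the Tail-Value-at-Risk of $M_\T$.

\section{Number and location of reversals}
\label{s:rev}

Consider two trees of the same size and a mean $\lambda>0$. We say that they have $j$ \emph{reversals} in $I$ if there are points $\beta_0<\dots<\beta_j$ of $I$ at which their sums are strictly ordered in the convex order, in alternating directions. Let $\mathrm{rev}(d,I)$ be the largest such $j$ over all $\lambda$ and all pairs of trees with at most $d$ vertices.

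\begin{theorem}[Number of reversals]
\label{th:rev}
Let $I=[\alpha_0,\alpha_1]$ with $0<\alpha_0<\alpha_1<1$. There is $c(I)>0$ such that, for all large $d$,
\[
c(I)\log d\le\mathrm{rev}(d,I)\le\frac{\log(2d^2)}{\log(1/\alpha_1)} .
\]
The lower bound is attained, for all $\lambda$ at once, by two trees of maximum degree $3$ that differ by the position of one leaf.
\end{theorem}

\begin{proof}
Choose positive integers $q,q'$ with $[(q'-1)/q,(q'+1)/q]\subset I$, and let $T_j$ be the Chebyshev polynomial of degree $j$. The polynomial $p_2(x)=T_j(qx-q')$ takes the values $1$ and $-1$ alternately at $j+1$ points of $I$. By the recurrence $T_{j+1}(x)=2xT_j(x)-T_{j-1}(x)$, its coefficients are integers whose absolute values sum to at most $(2q+2q'+1)^j$. Apply Theorem~\ref{th:main} with $n=2$, $p_1=0$ and $k=O(j)$. The trees $\T[v_1]$ and $\T[v_2]$ have at most $\e^{O(j)}$ vertices and $j$ reversals. This proves the lower bound.

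The upper bound is the classical count of zeros by Jensen's formula. Suppose that $\T$ and $\T'$ have $j$ reversals, and let
\[
V(\alpha)=\frac{\mathrm{Var}(M_{\T'})-\mathrm{Var}(M_\T)}{\lambda}
=\sum_{v,w\in\T'}\alpha^{\mathrm{dist}(v,w)}-\sum_{v,w\in\T}\alpha^{\mathrm{dist}(v,w)} .
\]
Under the convex order, the difference of the variances is twice the area between the stop-loss functions. It is thus nonzero when the order is strict, and $V$ has at least $j$ zeros in $(0,\alpha_1]$. Divide $V$ by the largest possible power of $\alpha$. The quotient has a nonzero integer constant term, and modulus at most $2d^2$ on the unit circle. Jensen's formula gives $\alpha_1^{-j}\le2d^2$.
\end{proof}

Corollary~\ref{cor:rank} leaves gaps between the intervals. They may be as short as one wishes, but the next result shows that they cannot always be removed. Its proof recovers a rooted tree from the irreducibility of its polynomial, an idea found in \cite{gm} and, with Eisenstein's criterion, in \cite{liu}.

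\begin{theorem}[Forbidden reversal points]
\label{th:eis}
Let $\beta\in(0,1)$ be rational, and suppose that some prime $p$ divides the reduced numerator of $1-\beta$ exactly once. Fix $\lambda>0$ and two vertices $v,w$ of a tree. Then none of the three strict comparisons in \eqref{eq:orders} between $v$ and $w$ can hold in one direction on an interval $(\beta-\varepsilon,\beta)$ and in the other on $(\beta,\beta+\varepsilon)$, where $\varepsilon>0$.
\end{theorem}

\begin{proof}
Otherwise, by continuity, the two laws being compared coincide at $\alpha=\beta$. By \eqref{eq:two}, in all three cases $\eta_v=\eta_w$ at this value.

At $y=1-\beta$, every nonempty branch $A$ is a monic polynomial in $u$ with $p$-integral coefficients. It is congruent to $u^{|A|}$ modulo $p$ and has constant term $y$. By Eisenstein's criterion, it is irreducible over $\mathbb Q$. The monic irreducible factors of $(A-y)/u$ are therefore the polynomials of the branches carried by the root. By induction, the polynomial determines the branch up to isomorphism.

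Hence the tree rooted at $v$ is isomorphic to the tree rooted at $w$. The laws then coincide for every $\alpha$, which contradicts strictness.
\end{proof}

These values of $\beta$ include $1/3$ and are dense in $(0,1)$.

\section{Numerical example}
\label{s:ex}

The trees of Theorem~\ref{th:main} are large, but a single reversal needs few vertices if the bound on degrees is dropped. Consider the six-vertex branches
\[
A=\br{\br{\bullet},\br{\bullet,\bullet}},\quad
A'=\br{\bullet,\bullet,\br{\br{\bullet}}},\quad
B=\br{\br{\bullet,\bullet,\br{\bullet}}},\quad
B'=\br{\bullet,\br{\bullet,\br{\bullet}}}.
\]
They satisfy $A'-A=uy^2(s-1)$ and $B'-B=uy(s-1)$, so the two differences are in the ratio $y$. We set two changes of the first kind against one of the second.

Let $\T$ consist of two adjacent vertices $v$ and $w$, where $v$ carries $\bullet,A,A,B'$ and $w$ carries $\bullet,A',A',B$. This tree has 40 vertices, and
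\[
\frac{\eta_w-\eta_v}{t-1}=\frac{tys\,(A'^2B-A^2B')}{t-1}=u^2y^2\,sF,
\qquad F=y(A+A')B-A^2 .
\]
Table~\ref{tab} lists the coefficients of $F$ at two values of $\alpha$.

\begin{table}[ht]
\centering
\begin{tabular}{rrr|rrr}
\hline
$j$&$\alpha=1/4$&$\alpha=3/4$&$j$&$\alpha=1/4$&$\alpha=3/4$\\
\hline
0&4608&$-512$&7&79632&$-4528$\\
1&9072&$80$&8&101088&$-9440$\\
2&10800&$-368$&9&109056&$-13824$\\
3&24687&$-2043$&10&81408&$-11776$\\
4&45909&$-1833$&11&36864&$-12288$\\
5&54972&$-3756$&12&8192&$-8192$\\
6&62850&$-6578$&&&\\
\hline
\end{tabular}
\caption{Exact coefficients of $u^j$ in $4^7F$.}
\label{tab}
\end{table}

At $\alpha=1/4$, all coefficients are positive. At $\alpha=3/4$, only the coefficient of $u$ is positive. After multiplication by $4s=1+4u$, the two coefficients that involve it are $-1968$ and $-48$, so all coefficients of $sF$ are negative. The leaves at $v$ and $w$ thus act as the multiplier $s^m$, with $m=1$.

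By Lemma~\ref{lem:transfer}, the 41-vertex trees $\T[v]$ and $\T[w]$ satisfy, for every $\lambda>0$,
\[
M_{\T[v]}\prec_{cx}M_{\T[w]}\ \text{ at }\alpha=\tfrac14,\qquad
M_{\T[w]}\prec_{cx}M_{\T[v]}\ \text{ at }\alpha=\tfrac34 .
\]
For general $\alpha$, $\mathrm{Var}(M_{\T[w]})-\mathrm{Var}(M_{\T[v]})=2\lambda\alpha^3(1-\alpha)^2(1-2\alpha)$.

\section{Conclusion}

Even with a common dependence parameter, the two closing questions of \cite{ccm1} have no general answer in terms of shape alone. A strict stochastic ranking of $n$ trees or vertices on one compact interval of $(0,1)$ places no constraint on their ranking on a disjoint one. The limit comes from size: on a fixed compact interval, $j$ reversals require, and can be achieved with, $\e^{\Theta(j)}$ vertices.

Two questions are left open. Our constants depend on $I$, and we have not determined the largest number of reversals over all of $(0,1)$. We also do not prove that the single vertex of degree $n$ can be avoided when $n\ge4$.

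\appendix
\section{A quantitative multiplier theorem}

\begin{theorem}[Binomial multiplier]
\label{th:polya}
Let $\alpha\in I$, let $S,\ell$ be integers with $2\le2\ell\le S$, and let $\Lambda\ge1$, $0<\gamma\le1/2$ and $0<\delta_1\le\delta\le1/2$. Let $P^\pm,Q^\pm$ be nonzero polynomials in $t$ with nonnegative coefficients and degree at most $S$. Assume that:
\begin{itemize}
\item[(a)] $P^-\le(1-\gamma)P^+$ on $(0,\infty)$, the two have the same extreme degrees, and $\Lambda(P^\pm)\le\Lambda$;
\item[(b)] $Q^++Q^-\le\gamma\delta^{2\ell}P^+/4$ on $(0,\infty)$;
\item[(c)] $Q^-\le(1-\gamma)Q^+$ and $\delta_1^{2\ell}P^+\le Q^+$ on $[1-\delta,1+\delta]$.
\end{itemize}
Put $F=(t-1)^{2\ell}(P^+-P^-)+Q^+-Q^-$ and $\theta=\gamma\delta_1/(40S\Lambda)$. Then $F\neq0$, and $s^mF$ has nonnegative coefficients for every integer $m\ge cS\theta^{-4}$, where $c$ depends only on $I$.
\end{theorem}

\begin{proof}
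We locate the zeros of $F$ and then treat its real factors separately. Let $z\ne0$ be complex and $t=|z|$.

\emph{There is no zero with $|\arg z|\le\theta$.}
Put $\mu=\max(|t-1|,\delta_1)$ and $G=\mu^{2\ell}P^+(t)+Q^+(t)+Q^-(t)$. If $|t-1|\le\delta$, then (a) and (c) give
\[
F(t)\ge\gamma\big(|t-1|^{2\ell}P^+(t)+Q^+(t)\big),\qquad G\le|t-1|^{2\ell}P^+(t)+3Q^+(t).
\]
Otherwise, (a) and (b) give $F(t)\ge\frac34\gamma\mu^{2\ell}P^+(t)$ and $G\le\frac54\mu^{2\ell}P^+(t)$. In both cases, $F(t)\ge\gamma G/3>0$.

Now let $|\arg z|\le\theta$. Each $R\in\{P^\pm,Q^\pm\}$ satisfies $|R(z)|\le R(t)$ and $|R(z)-R(t)|\le S\theta R(t)$. Moreover $|z-t|\le\theta(1+\mu)\le2\theta\mu/\delta_1$, so
\[
|(z-1)^{2\ell}-(t-1)^{2\ell}|\le\mu^{2\ell}\big((1+2\theta/\delta_1)^{2\ell}-1\big)\le4S\theta\mu^{2\ell}/\delta_1 .
\]
Altogether, $|F(z)-F(t)|\le10S\theta G/\delta_1\le\gamma G/4<F(t)$.

\emph{There is no zero with $0<|z|\le\theta$ or $|z|\ge1/\theta$.}
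Let $c^\pm z^i$ be the lowest terms of $P^\pm$ in the first case, and the highest terms in the second. By (a), $c^-\le(1-\gamma)c^+$. The remaining terms of $P^\pm(z)$ have total modulus at most $c^\pm t^i\sum_{j\ge1}(\Lambda\theta)^j\le\gamma c^\pm t^i/20$. Hence
\[
|P^+(z)-P^-(z)|\ge0.9\,\gamma c^+t^i\ge\gamma P^+(t)/2 .
\]
Since $|z-1|\ge\delta$, hypothesis (b) gives $|F(z)|\ge\gamma\delta^{2\ell}P^+(t)/4>0$.

\emph{Factors.}
Use the variable $x=\alpha t/y$, so that $s=y(1+x)$. As $F$ is positive on $(0,\infty)$, it is a positive constant times a power of $x$, times linear factors with positive coefficients, times at most $S$ quadratics $(x-\zeta)(x-\bar\zeta)$. By the above, each $\zeta$ satisfies $|\arg\zeta|\ge\theta$ and $\max(|\zeta|,1/|\zeta|)\le1/(\theta\alpha_0y_0)$.

For integers $i,j\ge0$ with $i+j=m_0+2$, the coefficient of $x^i$ in $(1+x)^{m_0}(x-\zeta)(x-\bar\zeta)$ is
\[
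\frac{m_0!}{i!\,j!}\Big(|i-j\zeta|^2-i-j|\zeta|^2\Big).
\]
Here $|i-j\zeta|\ge\max(i,j|\zeta|)\sin\theta\ge\frac12(m_0+2)\min(1,|\zeta|)\sin\theta$, while $i+j|\zeta|^2\le(m_0+2)\max(1,|\zeta|)^2$. All coefficients are therefore nonnegative as soon as
\[
m_0+2\ge\frac{4}{(\theta\alpha_0y_0\sin\theta)^2},
\]
which holds for some $m_0=O(\theta^{-4})$. Any $m\ge Sm_0$ then serves for all the quadratics together.
\end{proof}

\end{document}
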